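# Strong regularity and semismoothness of quasi-variational inequalities in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize Robinson's strong regularity for quasi-variational inequalities with a unilateral pointwise constraint in $H^1_0$, $H^1$, $L^2$ or a trace space such as $H^{1/2}$. For smooth data satisfying a surjectivity constraint qualification, the Karush–Kuhn–Tucker system is strongly regular if and only if an explicit family of linear problems with bounded nonnegative potentials is uniformly invertible. The same family gives the exact Lipschitz modulus. The data need not be compact, monotone or small. We then show that strong regularity makes the solution map directionally differentiable and semismooth along convergent directions. As applications we extend the P-matrix theorem for linear complementarity problems to these spaces, and we obtain a sign-reversal test for membranes whose obstacle map and lower-order term have compact derivatives.

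**Keywords**

Quasi-variational inequality, strong regularity, P-matrix, obstacle problem, semismoothness.

## 1 INTRODUCTION

Outrata (1996) developed the sensitivity analysis of finite-dimensional quasi-variational inequalities (QVIs) in two steps. By Robinson (1980), a P-matrix condition characterizes strong regularity. Strong regularity in turn yields a semismooth solution map. Outrata noted that the first condition is hard to express through the original data. His examples, such as a membrane on a compliant obstacle, come from problems posed in Sobolev spaces.

In Sobolev spaces the available stability results rest on sufficient conditions. The obstacle map is required to be small (Alphonse et al., 2019; Wachsmuth, 2019), or to have monotonicity and concavity properties (Christof and Wachsmuth, 2021a). The Newton method of Alphonse et al. (2024) assumes either a contraction or the uniform invertibility of the Newton operators. The order-theoretic theory of Borwein and Dempster (1989) concerns maps into a vector lattice, which $H^{-1}$ is not. We know of no necessary and sufficient condition in this setting.

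This paper carries out both steps for unilateral constraints in the spaces (V1) and (V2) below, with smooth data and a surjectivity constraint qualification. Plates and friction laws are not covered. Section 2 characterizes strong regularity, Section 3 derives semismoothness, and Section 4 contains applications. The simplest case of the criterion reads as follows. Let $M:H^1_0\to H^{-1}$ be any bounded linear operator. The problem
$$u\ge0,\qquad Mu-f\ge0,\qquad \langle Mu-f,u\rangle=0$$
has for every $f$ a unique solution, Lipschitz in $f$, if and only if the operators $M+\mu$, $0\le\mu\in L^\infty$, have uniformly bounded inverses.

Without compactness we cannot use determinants, degree or invariance of domain. We show instead that the secants of the projection onto the positive cone and the resolvents of potentials approximate each other. Solvability then follows from the principle of Ekeland (1974), because the projection is a gradient.

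Several ideas have predecessors. For matrices, Chen and Xiang (2007) derived perturbation bounds from diagonal perturbations. Measure-valued potentials describe generalized derivatives of the obstacle problem (Rauls and Wachsmuth, 2018) and arise from penalization (Alphonse and Wachsmuth, 2024). Semismoothness of the classical obstacle problem is due to Christof and Wachsmuth (2021b, 2023). We use the following form of the notion of Qi and Sun (1993).

**Definition 1.** Let $S$ be a locally Lipschitz map between Banach spaces $X$ and $Y$, and let $\mathcal J(x)$ be nonempty sets of bounded linear operators. Then $S$ is *semismooth at $x$ with respect to $\mathcal J$* if it is directionally differentiable at $x$ and $J_nh_n\to S'(x;h)$ in norm whenever $t_n\downarrow0$, $h_n\to h$ and $J_n\in\mathcal J(x+t_nh_n)$.

If $X_1$ is compactly embedded in $X$, for instance if $X_1=X=\mathbb R^n$, a subsequence argument then gives
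$$\sup_{J\in\mathcal J(x+h)}\|S(x+h)-S(x)-Jh\|=o(\|h\|_{X_1}).\tag{1}$$

Throughout, $V$ is a separable real Hilbert space, continuously embedded in $L^2(m)$ for a $\sigma$-finite measure $m$, and of one of two types.

**(V1)** For all $v\in V$ one has $|v|\in V$ and $\||v|\|=\|v\|$. Examples are $\mathbb R^s$, $L^2$, $H^1_0(\Omega)$, $H^1(\Omega)$ and their finite products.

**(V2)** $V=H^\sigma(\Sigma)$ with the Slobodeckij norm, where $\Sigma$ is a compact Lipschitz manifold, possibly with boundary, $0<\sigma<1$ and $2\sigma\le\dim\Sigma$.

In both cases $(v^+,v^-)\le0$, so $v^\pm$ and $|v|$ have norm at most $\|v\|$. The lattice operations are continuous. In (V1) this follows from weak convergence and convergence of norms, and in (V2) from dominated convergence.

We write $A:V\to V^*$ for the Riesz map, $P$ for the projection onto $V_+=\{v\ge0\}$, and $\Lambda z=A(Pz-z)$. A pair $(u,\lambda)\in V\times V^*$ is *complementary* if $u\ge0$, $\lambda\ge0$ and $\langle\lambda,u\rangle=0$. These pairs are exactly the pairs $(Pz,\Lambda z)$, with $z=u-A^{-1}\lambda$.

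An *ideal* is a closed subspace $W\subset V$ that contains every $v\in V$ with $|v|\le|w|$ for some $w\in W$. Its annihilator in $V^*$ is $W^\perp$. It is *admissible at $z$* if $Pz\in W$ and $\Lambda z\in W^\perp$. One such ideal is $\{v\mid\langle\Lambda z,|v|\rangle=0\}$. In $\mathbb R^s$, admissible ideals correspond to the index sets between the strongly active and the active indices.

A *potential* is a function $0\le\mu\in L^\infty(m)$. Put $\|v\|_\mu^2=\|v\|^2+\int\mu v^2$, and define $d=L_{W,\mu}k$ by
$$d\in W,\qquad (d,w)+\int\mu dw=(k,w)\quad\text{for all }w\in W.$$
The operator $L_{W,\mu}$ is self-adjoint and lies between $0$ and $I$. We abbreviate $L_\mu=L_{V,\mu}=(A+\mu)^{-1}A$. The operator $\Pi_W=L_{W,0}$ is the orthogonal projection onto $W$. Note that
$$(L_\mu k,k)=\sup_{v\ne0}\,(k,v)^2/\|v\|_\mu^2.\tag{2}$$

## 2 STRONG REGULARITY AND DIRECTIONAL DERIVATIVES

Let $\mathcal A$ be an open subset of a Banach space $X$ and let $Y$ be a Hilbert space. Assume that $F:\mathcal A\times Y\to Y^*$, $g:\mathcal A\times Y\times Y\to V$ and $\nabla_3g$ are continuously differentiable, and that $g$ is pointwise concave in its third variable. With $\Gamma(x,y)=\{y'\mid g(x,y,y')\ge0\}$, consider the QVI
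$$y\in\Gamma(x,y),\qquad\langle F(x,y),y'-y\rangle\ge0\quad\text{for all }y'\in\Gamma(x,y).\tag{3}$$
Fix a solution $y_0$ for the parameter $x_0$ and suppose that

**(LI)** $B:=\nabla_3g(x_0,y_0,y_0)$ maps $Y$ onto $V$.

Put $G(x,y)=g(x,y,y)$ and $\mathcal L(x,y,\lambda)=F(x,y)-\nabla_3g(x,y,y)^*\lambda$. By the multiplier rule and concavity, (3) is equivalent near $(x_0,y_0)$ to the Karush–Kuhn–Tucker system
$$\mathcal L(x,y,\lambda)=0,\qquad (G(x,y),\lambda)\text{ is complementary}.\tag{4}$$
By (LI) the multiplier is unique and depends continuously on $(x,y)$. Let $\lambda_0$ be the multiplier at $(x_0,y_0)$, and set $u_0=G(x_0,y_0)$, $r_0=A^{-1}\lambda_0$ and $z_0=u_0-r_0$.

In the variable $\zeta=(y,z)$, system (4) becomes $\mathcal F(x,\zeta,Pz)=0$, where
$$\mathcal F(x,\zeta,u)=\big(\mathcal L(x,y,A(u-z)),\;G(x,y)-u\big)\in Y^*\times V.$$
Let $T_0$ and $T_1$ be the derivatives of $\mathcal F$ with respect to $\zeta$ and $u$ at $(x_0,\zeta_0,u_0)$, where $\zeta_0=(y_0,z_0)$. Their Hilbert adjoints are $T_0^*$ and $T_1^*$. Put
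$$N(\zeta)=T_0(\zeta-\zeta_0)+T_1(Pz-u_0).$$
System (4) is *strongly regular* if $N^{-1}$ has a single-valued Lipschitz localization around $(0,\zeta_0)$. This is Robinson's definition in the coordinates $\zeta$. Let $\kappa$ be the Lipschitz modulus of the localization at $0$, and put $\kappa=\infty$ if there is no such localization.

Write $H=\nabla_2\mathcal L(x_0,y_0,\lambda_0)$ and $C=\nabla_2G(x_0,y_0)$. For a self-adjoint operator $0\le L\le I$ on $V$ define
$$D(L)(v,k)=T_0(v,k)+T_1Lk=\big(Hv+B^*A(k-Lk),\;Cv-Lk\big),$$
$$\omega(L)=((I-L)u_0,u_0)+(Lr_0,r_0).$$
In $\mathbb R^s$ one has $\omega(L_\mu)=\sum_i\big(\mu^i(u_0^i)^2+(\lambda_0^i)^2\big)/(1+\mu^i)$. Thus a small value of $\omega$ says that $\mu$ is small on the inactive set and large on the strongly active set.

**Theorem 1.** Let $V$ satisfy (V1) or (V2) and let (LI) hold. Put $\|D^{-1}\|=\infty$ if $D$ is not invertible. Then
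$$\kappa=\lim_{\delta\downarrow0}\ \sup\big\{\|D(L_\mu)^{-1}\|\ \big|\ \mu\text{ a potential},\ \omega(L_\mu)<\delta\big\}.\tag{5}$$
In particular, (4) is strongly regular if and only if the right-hand side is finite. If $C$ is onto, this holds if and only if, for some $\delta>0$, the operators
$$H+B^*\mu C:Y\to Y^*,\qquad\omega(L_\mu)<\delta,$$
have uniformly bounded inverses.

The next two lemmas give sufficiency. For $\varepsilon>0$ let $P_\varepsilon z$ minimize $\|w-z\|^2+\varepsilon^{-1}\int(w^-)^2$. Being proximal maps, $P_\varepsilon$ and $P$ are nonexpansive gradients. Moreover $P_\varepsilon z\to Pz$ in norm as $\varepsilon\downarrow0$.

**Lemma 2.** For each $\delta>0$ there is $\rho>0$ with the following property. If $\varepsilon<\rho$ and $z,z'$ lie within $\rho$ of $z_0$, then $P_\varepsilon z-P_\varepsilon z'=L_\mu(z-z')$ for a potential with $\omega(L_\mu)<\delta$.

*Proof.* Put $w=P_\varepsilon z$, $w'=P_\varepsilon z'$ and $\gamma=A(w-z)=w^-/\varepsilon$. Define
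$$\mu=\frac{(w')^--w^-}{\varepsilon(w-w')}\ \text{ on }\{w\ne w'\},\qquad\mu=\varepsilon^{-1}1_{\{w<0\}}\ \text{ elsewhere}.$$
Then $0\le\mu\le1/\varepsilon$ and $w-w'=L_\mu(z-z')$.

Let $\varepsilon\to0$ and $z,z'\to z_0$. Then $w,w'\to u_0$ and $\gamma\to\lambda_0$. The function $q=\min(w^+,(w')^+)$ tends to $u_0$ and satisfies $\mu q=0$. Hence $L_\mu q=q$ and $(I-L_\mu)u_0\to0$.

On $\{w<0\}$ we have $\gamma=\mu(w^-+(w')^+)$, and $\gamma=0$ elsewhere. The Cauchy–Schwarz inequality gives
$$\langle\gamma,v\rangle^2\le\langle\gamma,w^-+(w')^+\rangle\int\mu v^2.$$
The first factor on the right tends to $\langle\lambda_0,u_0\rangle=0$. By (2) and $A^{-1}\gamma\to r_0$, we get $(L_\mu r_0,r_0)\to0$. $\square$

A *secant* of $Q:V\to V$ over a set is a pair $(k,d)=t(z-z',Qz-Qz')$ with $t>0$ and $z,z'$ in that set.

**Lemma 3.** Let $Q=\nabla\varphi:V\to V$ be nonexpansive, let $c,\rho>0$, and let $U$ be the open ball of radius $\rho$ about $\bar\zeta=(\bar y,\bar z)$. Assume that every secant $(k,d)$ of $Q$ over the open $\rho$-ball about $\bar z$ satisfies
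$$\|T_0(v,k)+T_1d\|\ge c\|(v,k)\|\quad\text{for all }v\in Y,\tag{6}$$
$$\|T_0^*p+(0,d)\|\ge c\|p\|\quad\text{for all $p$ with }T_1^*p=k.\tag{7}$$
Let $E$ be $(c/4)$-Lipschitz on $\overline U$, and put $\Xi(\zeta)=T_0\zeta+T_1Qz+E(\zeta)$. Then $\|\Xi(\zeta)-\Xi(\zeta')\|\ge\frac34c\|\zeta-\zeta'\|$ on $U$, and $\Xi(U)$ contains the open ball of radius $c\rho/4$ about $\Xi(\bar\zeta)$.

*Proof.* The estimate follows from (6). Let $\|\xi-\Xi(\bar\zeta)\|<c\rho/4$. Ekeland's principle gives a point $\zeta_1\in U$ minimizing $\|\Xi(\cdot)-\xi\|+\frac c4\|\cdot-\zeta_1\|$ over $\overline U$.

Suppose that $\Xi(\zeta_1)\ne\xi$, and let $p$ be the unit vector in the direction $\Xi(\zeta_1)-\xi$. The norm is Fréchet differentiable away from $0$, and $\Xi$ is Lipschitz. So $\zeta_1$ minimizes $(p,\Xi(\cdot))+\frac c3\|\cdot-\zeta_1\|$ over a small closed ball $U'\subset U$ centred at $\zeta_1$. It therefore minimizes $\psi+\frac7{12}c\|\cdot-\zeta_1\|$ over $U'$, where
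$$\psi(\zeta)=(T_0^*p,\zeta)+(k,Qz),\qquad k=T_1^*p.$$
The $C^1$ functions
$$\psi_t(\zeta)=(T_0^*p,\zeta)+t^{-1}\big(\varphi(z+tk)-\varphi(z)\big)$$
satisfy $|\psi_t-\psi|\le t\|k\|^2/2$. Apply Ekeland's principle with slope $c/4$ to $\psi_t+\frac7{12}c\|\cdot-\zeta_1\|$ on $U'$. This gives points $\zeta_t\to\zeta_1$ with $\|\nabla\psi_t(\zeta_t)\|\le\frac56c$ for small $t$. But
$$\nabla\psi_t(\zeta_t)=T_0^*p+\big(0,\;t^{-1}(Q(z_t+tk)-Qz_t)\big),$$
which contradicts (7). $\square$

For necessity we first treat the operators $L_{W,\mu}$ attached to points near $z_0$.

**Lemma 4.** Let $W$ be an ideal and let $W^\perp_+$ be the set of nonnegative elements of $W^\perp$. If $\langle\eta,v\rangle\ge0$ for all $\eta\in W^\perp_+$, then $v^-\in W$. Consequently $W^\perp_+-W^\perp_+$ is dense in $W^\perp$.

*Proof.* By the bipolar theorem, $v=\lim(q_n+w_n)$ with $q_n\ge0$ and $w_n\in W$. Since $(q_n+w_n)^-\le|w_n|$, we get $v^-\in W$. Applying this to $\pm v$ shows that only elements of $W$ are annihilated by $W^\perp_+$. $\square$

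**Lemma 5.** Let $0<c<1/\kappa$. There is $\rho>0$ such that $\|D(L_{W,\mu})^{-1}\|\le1/c$ whenever $\|z_1-z_0\|<\rho$, $W$ is admissible at $z_1$, and $\mu$ is a potential with $\mu\,Pz_1=0$.

*Proof.* Choose an open neighbourhood $U$ of $\zeta_0$ such that $N(U)$ is open and
$$\|N(\zeta)-N(\zeta')\|\ge c\|\zeta-\zeta'\|\quad\text{on }U.\tag{8}$$
Take $\rho$ so small that $(y_0,z_1)\in U$, and write $u_1=Pz_1$, $\lambda_1=\Lambda z_1$.

*Lower bound.* Given $(v,k)$, let $d=L_{W,\mu}k$. Then $\eta=A(d-k)+\mu d$ lies in $W^\perp$. For $\eta_1,\eta_2\in W^\perp_+$ and $t>0$, both pairs
$$\big(u_1+td^+,\ \lambda_1+t(\mu d^-+\eta_1)\big),\qquad\big(u_1+td^-,\ \lambda_1+t(\mu d^++\eta_2)\big)$$
are complementary. The corresponding points $z,z'$ satisfy
$$Pz-Pz'=td,\qquad z-z'=t\big(k+A^{-1}(\eta-\eta_1+\eta_2)\big).$$
Apply (8) to $(y_0+tv,z)$ and $(y_0,z')$ for small $t$, and divide by $t$. By Lemma 4 we may let $\eta_1-\eta_2\to\eta$. This gives $\|D(L_{W,\mu})(v,k)\|\ge c\|(v,k)\|$.

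*Surjectivity.* The lower bound holds along the norm-continuous path $D(L_{W,\tau\mu})$, $0\le\tau\le1$. By the method of continuity it suffices to show that $D(\Pi_W)$ is onto.

Let $\{w_j\}$ be dense in $W\cap V_+$ and $\{\eta_j\}$ dense in $W^\perp_+$. For sufficiently small $\alpha_j>0$, the pair
$$\bar u=u_1+\sum\alpha_jw_j,\qquad\bar\lambda=\lambda_1+\sum\alpha_j\eta_j$$
is complementary and defines a point $\bar\zeta=(y_0,\bar z)\in U$. Given $\xi$, solve $N(\zeta_t)=N(\bar\zeta)+t\xi$ in $U$ for small $t>0$. Let $(u_t,\lambda_t)=(Pz_t,\Lambda z_t)$. By (8), along a sequence $t\downarrow0$,
$$t^{-1}(\zeta_t-\bar\zeta)\rightharpoonup(v,k),\qquad t^{-1}(u_t-\bar u)\rightharpoonup d,\qquad t^{-1}(\lambda_t-\bar\lambda)\rightharpoonup\nu=A(d-k),$$
and $T_0(v,k)+T_1d=\xi$. Complementarity yields
$$\langle\bar\lambda,u_t\rangle+\langle\lambda_t,\bar u\rangle=-\langle\lambda_t-\bar\lambda,u_t-\bar u\rangle=O(t^2).$$
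On expanding $\bar\lambda$ and $\bar u$, all terms on the left are nonnegative. So for each $j$, both $\langle\eta_j,u_t\rangle$ and $\langle\lambda_t,w_j\rangle$ are $O(t^2)$. It follows that $\langle\eta_j,d\rangle=\langle\nu,w_j\rangle=0$. Hence $d\in W$ by Lemma 4, and $\nu\in W^\perp$. This means $d=\Pi_Wk$. $\square$

It remains to compare a general $L_\mu$ with these operators. To do so we move the multiplier onto the zero set of a slightly modified direction.

**Lemma 6.** Let $\{d_n\}$ be bounded in $V$ with $\langle\lambda_0,|d_n|\rangle\to0$. Along a subsequence there exist complementary pairs $(u_n,\lambda_n)\to(u_0,\lambda_0)$ and functions $e_n\to0$ in $V$ such that $e_n$ lies pointwise between $0$ and $d_n$, and $\langle\lambda_n,|d_n-e_n|\rangle=0$.

*Proof. Case (V1).* Put $s_n=|d_n|+u_0$, $w_n=P(s_n-r_0)$, $\lambda_n=\Lambda(s_n-r_0)$ and $f_n=s_n-w_n$. Then $Af_n=\lambda_0-\lambda_n$, and
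$$\|f_n\|^2=\langle\lambda_0-\lambda_n,s_n-w_n\rangle\le\langle\lambda_0,s_n\rangle\to0.$$
Set $u_n=(u_0-f_n)^+$ and $e_n=(d_n-w_n)^+-(d_n+w_n)^-$. Then $u_n\to u_0$ and $|e_n|=(f_n-u_0)^+\to0$, so $e_n\to0$ by (V1). Both $u_n$ and $|d_n-e_n|$ are bounded by $w_n$, which $\lambda_n$ annihilates.

*Case (V2).* The embedding $V\subset L^2$ is compact, so $v\mapsto|v|$ is weakly sequentially continuous. The functional $\lambda_0$ is a finite Radon measure that acts on quasi-continuous representatives and charges no set of capacity zero (Fukushima et al., 1994, Section 2.2). It has no atoms, since $2\sigma\le\dim\Sigma$.

The weak continuity of $|\cdot|$ shows that the map $V\to L^1(\lambda_0)$ is compact. Its adjoint $\phi\mapsto\phi\lambda_0$ therefore takes weak\* convergent sequences in $L^\infty(\lambda_0)$ to norm convergent sequences in $V^*$.

We may assume $d_n\rightharpoonup d$, so that $\langle\lambda_0,|d|\rangle=0$. The functions $b_n=(d_n-|d|)^+-(d_n+|d|)^-$ are bounded in $V$, say by $\beta$, and tend to $0$ in $L^2$.

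Fix $j\in\mathbb N$. Cut $\Sigma$ into finitely many Borel cells, and cut each cell into $j$ parts of equal $\lambda_0$-measure. Let $\Sigma_i$ be the union of the $i$th parts. As the diameters of the cells tend to zero, $j1_{\Sigma_i}\to1$ weak\* in $L^\infty(\lambda_0)$. Using inner regularity, we obtain disjoint compact sets $\Sigma_1,\dots,\Sigma_j$ with
$$\|j1_{\Sigma_i}\lambda_0-\lambda_0\|<1/j.$$
Choose Lipschitz functions $0\le\phi_i\le1$ with disjoint supports and $\phi_i=1$ on $\Sigma_i$. The definition of the Slobodeckij norm gives
$$\sum_{i=1}^j\|\phi_ib_n\|^2\le2\|b_n\|^2+C_j\|b_n\|_{L^2}^2,$$
with $C_j$ independent of $n$. Hence for a large index $n=n_j>n_{j-1}$ some $i$ satisfies $\|\phi_ib_n\|^2\le(2\beta^2+1)/j$.

Take $e_n=\phi_ib_n$, $\lambda_n=j1_{\Sigma_i}\lambda_0$ and $u_n=u_0$. The last assertion follows from $|d_n-e_n|\le|d|+(1-\phi_i)|b_n|$. $\square$

**Lemma 7.** Let $\mu_n$ be potentials with $\omega(L_{\mu_n})\to0$.

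(i) There are potentials $\hat\mu_n$ and functions $0\le\hat u_n\to u_0$ such that $\hat\mu_n\hat u_n=0$ and $\|L_{\hat\mu_n}-L_{\mu_n}\|\to0$.

(ii) Let $\{k_n\}$ be bounded. Along a subsequence there are points $z_n\to z_0$ and ideals $W_n$ admissible at $z_n$ such that $\hat\mu_nPz_n=0$ and $L_{W_n,\hat\mu_n}k_n-L_{\mu_n}k_n\to0$.

*Proof.* (i) The operator $R_n=(A+\mu_n)^{-1}$ preserves positivity, as testing with the negative part shows. The function
$$f_n=(I-L_{\mu_n})u_0=R_n(\mu_nu_0)\ge0$$
satisfies $\|f_n\|^2\le\omega(L_{\mu_n})$. Choose $1<\tau_n\to\infty$ with $\tau_nf_n\to0$, and put
$$\hat u_n=(u_0-\tau_nf_n)^+,\qquad\mu_n'=\mu_n1_{\{\hat u_n>0\}},\qquad\hat\mu_n=\mu_n-\mu_n'.$$

We apply Schur's test to the operator $Z\phi=\sqrt{\mu_n'}\,R_n(\sqrt{\mu_n'}\,\phi)$ on $L^2(\{\mu_n'>0\})$. It is self-adjoint and preserves positivity. The function $h=\sqrt{\mu_n'}\,u_0$ is strictly positive on this set, and
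$$Zh\le\sqrt{\mu_n'}\,f_n\le h/\tau_n.$$
Thus $\|Z^j\phi\|=O(\tau_n^{-j})$ for the dense set of functions $\phi$ dominated by a multiple of $h$. The spectral theorem gives $\|Z\|\le1/\tau_n$.

Now $Z$ is the product of the map $v\mapsto\sqrt{\mu_n'}\,v$, defined on $(V,\|\cdot\|_{\mu_n})$, with its adjoint. Hence $\int\mu_n'v^2\le\tau_n^{-1}\|v\|_{\mu_n}^2$. By (2),
$$L_{\mu_n}\le L_{\hat\mu_n}\le(1-1/\tau_n)^{-1}L_{\mu_n},$$
which proves (i).

(ii) Assume $\|k_n\|\le1$ and put $d_n=L_{\hat\mu_n}k_n$. Then $\|d_n\|_{\hat\mu_n}\le1$ and $\|\hat\mu_nd_n\|_{V^*}=\|k_n-d_n\|\le1$. By (2) and (i),
$$\langle\lambda_0,|d_n|\rangle^2\le\omega(L_{\hat\mu_n})\to0.$$
Take $u_n,\lambda_n,e_n$ from Lemma 6. Let $z_n$ correspond to the complementary pair $(\min(u_n,\hat u_n),\lambda_n)$, and let $W_n=\{v\mid\langle\lambda_n,|v|\rangle=0\}$.

The element $L_{W_n,\hat\mu_n}k_n$ is the best approximation to $d_n$ from $W_n$ in the norm $\|\cdot\|_{\hat\mu_n}$. Since $d_n-e_n\in W_n$, its squared distance from $d_n$ is at most
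$$\|e_n\|_{\hat\mu_n}^2\le\|e_n\|^2+\int\hat\mu_nd_ne_n\le\|e_n\|^2+\|e_n\|\to0.$$
Together with (i), this proves (ii). $\square$

*Proof of Theorem 1.* Denote the right-hand side of (5) by $\kappa^*$. Observe that $D(L)^*p=T_0^*p+(0,LT_1^*p)$.

Suppose $\kappa^*<\infty$ and let $0<c<1/\kappa^*$. By Lemma 2 there is $\rho$ such that (6) and (7) hold for the secants of all $P_\varepsilon$, $\varepsilon<\rho$, over the $\rho$-ball about $z_0$. Letting $\varepsilon\downarrow0$ gives the same for $P$. By (6) and Lemma 3, $N$ has a local inverse with Lipschitz constant $1/c$. Hence $\kappa\le\kappa^*$.

Suppose $\kappa<1/c<1/c'<\kappa^*$. Then there are potentials with $\omega(L_{\mu_n})\to0$ such that $D(L_{\mu_n})$ or its adjoint is not bounded below by $c'$. In the first case choose a unit vector $(v_n,k_n)$ whose image has norm less than $c'$. In the second choose such a vector $p_n$ and put $k_n=T_1^*p_n$. By Lemma 7, replacing $L_{\mu_n}$ with $L_{W_n,\hat\mu_n}$ changes these images by $o(1)$ along a subsequence. By Lemma 5 the new images have norm at least $c>c'$. This contradiction proves (5).

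For the last assertion put $d=L_\mu k$, so that $k=d+A^{-1}(\mu d)$. The equation $D(L_\mu)(v,k)=(\xi_1,\xi_2)$ reads
$$Hv+B^*(\mu d)=\xi_1,\qquad Cv-d=\xi_2.$$
Let $v_0$ be the image of $\xi_2$ under a bounded right inverse of $C$. The system is equivalent to
$$(H+B^*\mu C)(v-v_0)=\xi_1-Hv_0,\qquad d=C(v-v_0).$$
By (LI), $\|\mu d\|_{V^*}\le\mathrm{const}\,\|\xi_1-Hv\|$. So the inverses in one family are uniformly bounded exactly when those in the other are. $\square$

**Proposition 8.** Let (4) be strongly regular. For $x$ in a neighbourhood $\mathcal O$ of $x_0$, the equation $\mathcal F(x,\zeta,Pz)=0$ has a unique solution $\zeta(x)=(\widetilde S(x),z(x))$ near $\zeta_0$, and $\widetilde S(x)$ is the only solution of (3) near $y_0$. The map $\zeta$ is Lipschitz and directionally differentiable on $\mathcal O$. Its derivative $\zeta'(x;h)$ is the unique solution $\theta=(v,k)$ of
$$T_0(x)\theta+T_1(x)P'(z(x);k)=-T_2(x)h.\tag{9}$$
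Here $T_0(x),T_1(x),T_2(x)$ are the derivatives of $\mathcal F$ with respect to $\zeta,u,x$ at $(x,\zeta(x),Pz(x))$.

*Proof.* By the preceding proof, (6) and (7) hold for $P$ with some $c$ and $\rho$. Shrink $\rho$ and then $\mathcal O$ so that the derivatives of $\mathcal F$ in $\zeta$ and $u$ stay within $c/8$ of $T_0$ and $T_1$, and $\|\mathcal F(x,\zeta_0,u_0)\|<c\rho/4$. Lemma 3 gives a unique zero $\zeta(x)$ in the open $\rho$-ball about $\zeta_0$. On this ball
$$\|\zeta-\zeta(x)\|\le\tfrac4{3c}\|\mathcal F(x,\zeta,Pz)\|.\tag{10}$$
Lipschitz continuity follows. Local uniqueness for (3) follows from the continuity of the multiplier.

By Mignot (1976) and Haraux (1977), $P$ is directionally differentiable, and $P'(z;\cdot)$ is the projection onto the cone
$$K(z)=\operatorname{cl}\{w\mid w\ge-\beta Pz\text{ for some }\beta>0\}\cap\ker\Lambda z.\tag{11}$$
Every secant of $P'(z(x);\cdot)$ is a limit of secants of $P$ near $z(x)$ with the same first component. It therefore satisfies (6) and (7). Lemma 3, applied on arbitrarily large balls, shows that (9) has a unique solution $\theta$. For the parameter $x+th$, the residual at $\zeta(x)+t\theta$ is $o(t)$. Now (10) gives $\zeta'(x;h)=\theta$. $\square$

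## 3 GENERALIZED JACOBIANS AND SEMISMOOTHNESS

Assume that (4) is strongly regular. For $x\in\mathcal O$ and $W$ admissible at $z(x)$, put
$$D_W(x)(v,k)=T_0(x)(v,k)+T_1(x)\Pi_Wk.$$
By Lemma 5 these operators have uniformly bounded inverses, after shrinking $\mathcal O$. Let $J_W(x)$ be the $Y$-component of $-D_W(x)^{-1}T_2(x)$, and set
$$\mathcal J(x)=\{J_W(x)\mid W\text{ admissible at }z(x)\}.$$
In finite dimensions these are the matrices in Outrata's upper estimate of the generalized Jacobian.

We first treat the projection itself. Part (ii) below is a version of the result of Christof and Wachsmuth (2023) for our spaces and derivatives.

**Proposition 9.** (i) For all $z,k\in V$ there is an ideal $W$, admissible at $z$, with $P'(z;k)=\Pi_Wk$.

(ii) If $t_n\downarrow0$, $k_n\to k$ and $W_n$ is admissible at $z_n=z+t_nk_n$, then $\Pi_{W_n}k\to P'(z;k)$.

*Proof.* Write $u=Pz$, $\lambda=\Lambda z$, $d=P'(z;k)$ and $\nu=A(d-k)$.

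(i) We have $\nu\ge0$ on $K(z)$ and $\langle\nu,d\rangle=0$. The cone $K(z)$ contains $\pm u$ and every $w\ge0$ with $\langle\lambda,w\rangle=0$. Hence
$$W=\{w\mid\langle\lambda,|w|\rangle=\langle\nu,|w|\rangle=0\}$$
is an ideal that contains $u$ and is annihilated by $\lambda$ and $\nu$. By (11), $d^-\in W$. Then $d^+=d+d^-$ is annihilated by $\lambda$ and $\nu$, so $d\in W$. Thus $d=\Pi_Wk$.

(ii) Let $(u_n,\lambda_n)=(Pz_n,\Lambda z_n)$. Since $P$ is Lipschitz, $d_n=(u_n-u)/t_n\to d$ and $\nu_n=(\lambda_n-\lambda)/t_n\to\nu$. As $k_n=d_n-A^{-1}\nu_n$, it suffices to show that
$$\operatorname{dist}(d_n,W_n)\to0\qquad\text{and}\qquad\|\nu_n|_{W_n}\|\to0.$$

We have $d_n^+\le u_n/t_n$, so $d_n^+\in W_n$. Take any $\tilde d\ge-\beta u$ and put $e_n=|d_n-\tilde d|$. Then $d_n^-\le\beta u+e_n$. If $2\beta t_n\le1$, then
$$2\beta u_n\ge2\beta\big((1-\beta t_n)u-t_ne_n\big)\ge\beta u-e_n\ge d_n^--2e_n.$$
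Hence $(d_n^--2e_n)^+\in W_n$, and
$$\limsup\operatorname{dist}(d_n,W_n)\le\big\|d^--(d^--2|d-\tilde d|)^+\big\|.$$
By (11) we may let $\tilde d\to d$, and the right-hand side tends to zero.

On $W_n$ we have $\nu_n=-\lambda/t_n$. Since $\lambda\ge0$, there are $0\le w_n\in W_n$ with $\|w_n\|\le1$ and
$$\|\nu_n|_{W_n}\|=\langle\lambda,w_n\rangle/t_n=-\langle\nu_n,w_n\rangle.$$
Consider any subsequence with $w_n\rightharpoonup w$. These numbers converge along it to $-\langle\nu,w\rangle$, which forces $\langle\lambda,w\rangle=0$. Then $\langle\nu_n,w\rangle=\langle\lambda_n,w\rangle/t_n\ge0$. So the limit is nonpositive, and hence zero. $\square$

**Theorem 10.** Let $V$ satisfy (V1) or (V2), let (LI) hold, and let (4) be strongly regular. Then $\widetilde S$ is semismooth with respect to $\mathcal J$, in the sense of Definition 1, at every $x\in\mathcal O$. Moreover $\widetilde S'(x;h)\in\mathcal J(x)h$ for all $h$.

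*Proof.* The inclusion follows from (9) and Proposition 9(i).

Let $x_n=x+t_nh_n$ with $t_n\downarrow0$ and $h_n\to h$. Let $W_n$ be admissible at $z(x_n)$, and put $\theta=(v,k)=\zeta'(x;h)$. By Proposition 8, $(z(x_n)-z(x))/t_n\to k$. Proposition 9(ii) and (9) give
$$D_{W_n}(x_n)\theta+T_2(x_n)h_n\to0.$$
The inverses are uniformly bounded, so $J_{W_n}(x_n)h_n\to v$. $\square$

## 4 APPLICATIONS

Samelson et al. (1958) proved that a linear complementarity problem in $\mathbb R^s$ is uniquely solvable for all data exactly when its matrix is a P-matrix. Theorem 1 gives the following extension.

**Corollary 11.** Let $V$ satisfy (V1) or (V2), and let $M:V\to V^*$ be bounded and linear. The following are equivalent.

(a) For each $f\in V^*$ there is exactly one $u$ such that $(u,Mu-f)$ is complementary, and $f\mapsto u$ is Lipschitz.

(b) $M+\mu$ is invertible for every potential $\mu$, and $\sup_\mu\|(M+\mu)^{-1}\|<\infty$.

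In particular, (a) holds for $M$ if and only if it holds for $M^*$.

*Proof.* Take $Y=V$, $F=My-f$, $g=y'$ and the reference point $f=0$, $y_0=0$. Then $\omega\equiv0$, $H=M$ and $B=C=I$. The equation $N(\zeta)=(\xi_1,\xi_2)$ is the problem in (a) with $f=\xi_1-M\xi_2$ and $u=y-\xi_2$. Since $N$ is positively homogeneous, strong regularity is equivalent to (a). $\square$

**Example.** Constant potentials do not suffice in (b), even when the coefficients are constant. Consider four coupled strings, with $V=H^1_0(0,1)^4$ and
$$Mu=-\Theta^{-1}u'',\qquad\Theta=\begin{pmatrix}1&7&7&0\\0&1&7&7\\0&-7&1&7\\1&0&0&1\end{pmatrix}.$$
Every principal minor of $\Theta$ equals $1$, $50$ or $148$, so $\Theta$ and $\Theta^{-1}$ are P-matrices. Expansion in a sine series gives the bound in (b) for all potentials that are constant on each string.

Multiply the two off-diagonal $2\times2$ blocks of $\Theta$ by $\tau$. The new matrix has determinant $1-196\tau^2+343\tau^4$, which is negative at $\tau^2=1/2$. So for some $\tau\in(0,1)$ it has a kernel vector $q\ne0$.

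Define $a$ by $a/(1-a)=\tau$, and put $a_1=a_2=a$, $a_3=a_4=1-a$. Let $\nu_i=q_i\delta_{a_i}$ and $d=M^{-1}\nu$. The Green function of the interval equals $a(1-a)$ at $(a,a)$ and $(1-a,1-a)$, and it equals $a^2$ at $(a,1-a)$. Hence $d_i(a_i)=0$ for all $i$. The pairs $(d^+,\nu^+)$ and $(d^-,\nu^-)$ are therefore complementary, and they give two different solutions for the load $f=Md^+-\nu^+$.

We turn to the membrane with a compliant obstacle. Let $\Omega$ be a bounded domain, $Y=V=H^1_0(\Omega)$, $A=-\Delta$, and
$$F(x,y)=-\Delta y+b(x,y),\qquad g(x,y,y')=y'-\Phi(x,y).$$
Suppose that $\Phi'=\nabla_2\Phi(x_0,y_0)$ and $b'=\nabla_2b(x_0,y_0)$ are compact. Their norms are arbitrary. Put
$$\Psi=\Phi'+A^{-1}b',\qquad R(L)=I-\Phi'+L\Psi.$$

**Proposition 12.** For this problem, (a) and (b) are equivalent. If $\dim\Omega\ge2$, both are equivalent to (c).

(a) System (4) is strongly regular.

(b) Only for $v=0$ do $d=v-\Phi'v$ and $\nu=-\Delta v+b'v$ satisfy $\langle\lambda_0,|d|\rangle=0$ together with
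$$\langle\nu,w\rangle=0\ \text{ if }0\le w\le u_0,\qquad\langle\nu,w\rangle\le0\ \text{ if }0\le w\le d^+,\qquad\langle\nu,w\rangle\ge0\ \text{ if }0\le w\le d^-.$$

(c) For some $\delta>0$, the operators $R(\Pi_W)$ are uniformly bounded below over all ideals with $\omega(\Pi_W)<\delta$.

Condition (b) is the analogue of the sign-reversal test of Fiedler and Pták (1962). Condition (c) says that, in dimension at least two, uniform nonsingularity of the principal subproblems suffices, with no sign requirement. For matrices this is false.

*Proof.* The equation $D(L)(v,k)=(\xi_1,\xi_2)$ is equivalent to
$$k=A^{-1}\xi_1-\xi_2-\Psi v,\qquad R(L)v=\xi_2+L(A^{-1}\xi_1-\xi_2).$$
So uniform invertibility of $D(L)$ and of $R(L)$ are equivalent. Since $R(L)-I$ is compact, $R(L)$ is injective if and only if it is onto.

*(a) ⇒ (b).* Let $v$ satisfy the conditions in (b). For $\tau>0$ put $u_\tau=(u_0-\tau)^+$ and $d_\tau=(d-\tau)^+-(d+\tau)^-$. Let $\mathcal C$ be the cone of all $\gamma\in L^2$ such that
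$$\gamma=0\text{ on }\{u_0>\tau\},\qquad\gamma\le0\text{ on }\{d>\tau\},\qquad\gamma\ge0\text{ on }\{d<-\tau\}.$$
We claim that $\nu$ lies in the closure of $\mathcal C$ in $V^*$. By the bipolar theorem we must show $\langle\nu,w\rangle\le0$ for every $w\in V$ polar to $\mathcal C$. On $\{u_0\le\tau\}$, such a $w$ is positive only where $d>\tau$ and negative only where $d<-\tau$. By truncation we may assume that $w$ is bounded. Then $w^\pm\le\beta(u_0+d^\pm)$ for some $\beta$. Splitting $w^\pm$ into $\min(w^\pm,\beta u_0)$ and the remainder gives $\langle\nu,w^+\rangle\le0\le\langle\nu,w^-\rangle$. The claim follows.

For $\gamma\in\mathcal C$ and $t>0$, the two pairs $(u_\tau+td_\tau^\pm,\lambda_0+t\gamma^\pm)$ are complementary. For small $\tau$, the pair $(d_\tau-A^{-1}\gamma,d_\tau)$ is thus a secant of $P$ near $z_0$, and it satisfies (6). Let $\gamma\to\nu$ and then $\tau\downarrow0$. We obtain (6) for $d$ and $k=d-A^{-1}\nu$. Its left-hand side vanishes, so $v=0$.

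*(b) ⇒ (a).* Suppose that (a) fails. By Theorem 1 there are potentials with $\omega(L_{\mu_n})\to0$ and unit vectors $v_n\rightharpoonup v$ with $R(L_{\mu_n})v_n\to0$. By Lemma 7(i) we may assume that $\mu_n\hat u_n=0$, where $0\le\hat u_n\to u_0$.

Put $k_n=-\Psi v_n$, $d_n=L_{\mu_n}k_n$ and $\nu_n=A(d_n-k_n)=-\mu_nd_n$. Then $k_n\to k=-\Psi v$ and $v_n-\Phi'v_n-d_n\to0$. If $v=0$, this gives $v_n\to0$, which is impossible. So $v\ne0$. Also $d_n\rightharpoonup d$ and $\nu_n\rightharpoonup\nu$, with $d,\nu$ defined as in (b).

By (2), $\langle\lambda_0,|d|\rangle=\lim\langle\lambda_0,|d_n|\rangle=0$. If $0\le w\le u_0$, then
$$\langle\nu,w\rangle=\lim\langle\nu_n,\min(w,\hat u_n)\rangle=0.$$
If $0\le w\le d^+$, then $w_n=\min(w,d_n^+)\rightharpoonup w$ and $\langle\nu_n,w_n\rangle\le0$. Disjointly supported functions are orthogonal in $V$, so
$$\|w_n\|^2+((d_n^+-w)^+,w)=(d_n,w_n)\le(k_n,w_n).$$
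Taking the lower limit gives $(d,w)\le(k,w)$, that is, $\langle\nu,w\rangle\le0$. The case $0\le w\le d^-$ is symmetric. Hence (b) fails.

*(a) ⇒ (c).* By cone duality and Lemma 4,
$$\operatorname{dist}(\lambda_0,W^\perp_+)\le\sup\{\langle\lambda_0,w^-\rangle\mid\|w\|\le1,\ w^-\in W\}\le\|\Pi_Wr_0\|.$$
The function $(\Pi_Wu_0)^+$ and the element of $W^\perp_+$ nearest to $\lambda_0$ form a complementary pair at which $W$ is admissible. This pair tends to $(u_0,\lambda_0)$ as $\omega(\Pi_W)\to0$. Lemma 5 now applies.

*(c) ⇒ (a).* In dimension at least two, for every potential $\mu$ there are open sets $O_j\subset\Omega$ such that the projections $\Pi_j$ onto the ideals $H^1_0(O_j)$ converge to $L_\mu$ in the weak operator topology (Dal Maso and Mosco, 1987; Dal Maso and Malusa, 1995).

If $\omega(L_\mu)<\delta$, then $\omega(\Pi_j)<\delta$ for large $j$. Given $\xi$, solve $R(\Pi_j)v_j=\xi$ with $\|v_j\|\le\|\xi\|/c$, where $c$ is the bound in (c). By the compactness of $\Psi$, a weak cluster point $v$ satisfies $R(L_\mu)v=\xi$. Hence $\|R(L_\mu)^{-1}\|\le1/c$, and Theorem 1 gives (a). $\square$

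Finally, the two applications considered by Outrata (1996) carry over to the undiscretized QVI. Let $X=\mathbb R^n$, let the assumptions of Theorem 10 hold, and let $\vartheta(x)=j(x,\widetilde S(x))$, where $j$ is a $C^1$ map into $\mathbb R^l$. Theorem 10 gives
$$\vartheta'(x+h;h)-\vartheta'(x;h)=o(\|h\|).$$
Hence $\vartheta$ is semismooth with respect to Clarke's generalized Jacobian (Qi and Sun, 1993, Theorem 2.3).

For $l=1$, this is the regularity that bundle methods require of a reduced objective.

For $l=n$, consider the inverse problem $\vartheta(x)=0$. By (1), Newton's method converges locally superlinearly with any matrices $\nabla_1j+\nabla_2j\,J_W(x)$, provided their inverses stay bounded near the solution. Any admissible ideal may be used at each iterate.
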